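# Staggered Sampling from Marginalizable Density Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A density model with tractable marginals can always be sampled in $d$ sequential steps. We determine how much faster this can be done when contiguous groups of variables share little information with the rest. Suppose that every interval of $\ell$ real-valued variables has mutual information at most $\kappa\ell^\beta$ with its complement, where $0\le\beta\le1$, and that $Q\ge 8d^2$ marginals can be evaluated in each parallel round. The optimal worst-case number of rounds is then

$$\Theta\big((\kappa d/\log Q)^{1/(3-\beta)}\big),$$

truncated to $[1,d]$. The upper bound is for exact sampling, and the lower bound allows total variation error $1/4$. In particular, bounded mutual information gives a cube-root law.

The sampler generates blocks of variables concurrently, after independent random delays. Without its correction stage, it is a $T$-step schedule with expected KL error $O(\kappa d/T^{2-\beta})$, which is optimal among non-adaptive schedules for $T\le d/2$. Finally, over alphabets of polynomial size, every tree tensor distribution of polynomial width can be sampled exactly in $O(d^{2/5+\delta})$ rounds of polynomially many queries, for any fixed $\delta>0$, without knowledge of the tree.

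## 1 Introduction

The marginalizable density model approximator (MDMA) of Gilboa, Pakman and Vatter [1] combines univariate distributions through a nonnegative hierarchical tensor. It has closed-form marginals and a sampler of depth $O(\log d)$. The sampler reads the tensor entries as transition probabilities of latent variables. It therefore depends on the mixture structure, which [1] also identifies as the likely limit on the model's expressivity.

What remains of fast sampling when that structure is given up? Two properties of the MDMA make sense for any density: its marginals can be evaluated, and each block of its hierarchy shares little information with the other variables. The second property can be measured. Indeed, [1] uses its model to estimate the mutual information between $(X_1,\dots,X_k)$ and $(X_{k+1},\dots,X_d)$.

Existing guarantees make little use of this property. The best general bound we know is $O(\sqrt{d\log s}\,\log^3 d)$ rounds of marginal queries, for an alphabet of size $s$ [3]. Bounds based on total correlation [6, 7] add up dependence over all variables, so they are typically linear in $d$ even for a hidden Markov chain. Divide-and-conquer samplers need separators that make the remaining variables conditionally independent. Small mutual information does not supply these: a single parity constraint has no small separator.

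In this work, we find the exact order of the sampling time for real-valued variables under a mutual information constraint. We also give a result for the case where the hierarchy is hidden.

| Assumption | Task | Cost |
|---|---|---|
| Intervals of length $\ell$ have information $\le\kappa\ell^\beta$ | Exact sampling, $Q\ge8d^2$ queries per round | $\Theta((\kappa d/\log Q)^{1/(3-\beta)})$ rounds, truncated to $[1,d]$ |
| Same | Non-adaptive schedule, $T\le d/2$ steps | Expected KL error $\Theta(\kappa d/T^{2-\beta})$ |
| Alphabet size $s$, information $\le\kappa$ across each edge of an unknown binary tree, $\kappa\ge1$ | Exact sampling, $(ds)^{O(r)}$ queries per round, any $r\ge2$ | $O(d^{2/r}(\kappa d)^{2/5})$ rounds |

The upper bounds assume no Markov property, decay of correlations, smoothness or latent representation. For fixed $\kappa$, the exponent in the first row is below $1/2$ whenever $\beta<1$.

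The main idea concerns timing. If two blocks are generated concurrently, their dependence causes an error only when its two ends are revealed in the same step. A random relative delay makes this unlikely. Consequently, the time spent inside blocks and the time spent reconciling blocks add rather than multiply.

Section 2 reviews related work. Section 3 presents the sampler and its guarantees, and Section 4 discusses their limits. All proofs are in Appendix A.

## 2 Related work

Anari, Gao and Rubinstein [2] studied parallel sampling from a marginal oracle for arbitrary discrete distributions. They proved an upper bound of $\tilde O(d^{2/3})$ rounds and a lower bound of $\tilde\Omega(d^{1/3})$. Anari et al. [3] improved the upper bound to $\tilde O(\sqrt d)$. Both upper bounds use a uniformly random order and pinning arguments [11]. Our lower bound follows the plan of [2], in which hidden affine constraints can be discovered only one layer at a time. We implement it with Shamir's threshold scheme [12], diluted to meet the information constraint.

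For masked diffusion models, Chen, Cong and Li [6] and Zhao and Cai [7] bound the error of unmasking schedules by total and dual total correlation. Logarithmic depth is possible for Markov laws of bounded order [8, 9]. Kawata, Hayakawa and Suzuki [10] treat a hidden forest of dependencies under detectability assumptions.

Our correction stage is a form of speculative decoding [5]. Its backward acceptance rule adapts the block verification of Sun et al. [4]. Random initial delays are a classical device in packet routing [13]. Our contribution is to show that they control information loss, and that the resulting rates are optimal. The sampler for unknown trees also uses the entropy score of Chow and Liu [14].

## 3 Staggered Sampling

### 3.1 Notations

Let $X=(X_1,\dots,X_d)$ have density $f$ on $\mathbb R^d$, or a probability mass function on a finite product space. We write $X_A$ for the variables indexed by $A\subseteq[d]$. Logarithms are natural. Set

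$$J(A)=I(X_A;X_{A^c}).$$

The function $J$ is invariant under complements. By the chain rule, $J(A\cup C)\le J(A)+J(C)$ for disjoint $A,C$.

A *query* $(S,x_S,j)$, with $j\notin S$, returns the univariate function $x_j\mapsto f(x_S,x_j)$, where $f$ denotes the appropriate marginal. Our samplers use only the resulting conditional density. A *round* is a set of queries chosen from the answers to earlier rounds. We count rounds and queries. Other computation, including univariate integration and sampling, is not charged.

A *profile* is a nondecreasing function $K:[d]\to(0,\infty)$ such that $K(\ell)/\ell$ is nonincreasing.

**Definition 1.** The class $\mathcal C_K$ consists of the densities on $\mathbb R^d$ with $J(A)\le K(|A|)$ for every nonempty interval $A\subseteq[d]$.

For example, if $J([k])\le\kappa$ for all $k$, then $f\in\mathcal C_K$ with $K\equiv2\kappa$.

A *schedule* $\sigma=(S_1,\dots,S_T)$ is an ordered partition of $[d]$, with empty parts allowed. It is *non-adaptive* if it is chosen, possibly at random, before any query. Its factorized sampler draws the variables of $S_t$ independently from their conditionals given $X_{S_{<t}}$. Denote the output density by $\hat f_\sigma$. The chain rule gives its error:

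$$L(\sigma):=\mathrm{KL}(f\|\hat f_\sigma)=\sum_t\mathbb E\,\mathrm{KL}\Big(f(x_{S_t}\mid X_{S_{<t}})\,\Big\|\prod_{i\in S_t}f(x_i\mid X_{S_{<t}})\Big).\tag{1}$$

### 3.2 The two-block case

Consider two sequences $Y=(Y_1,\dots,Y_h)$ and $Z=(Z_1,\dots,Z_h)$, each generated at one variable per step. Applying the chain rule in both arguments gives

$$I(Y;Z)=\sum_{k,t}c(k,t),\qquad c(k,t)=I(Y_k;Z_t\mid Y_{<k},Z_{<t})\ge0.\tag{2}$$

If $Y$ starts $u$ steps after $Z$, the error is $\sum_kc(k,k+u)$, the sum of one diagonal of this array.

A single diagonal can carry all the information, as happens when $Y=Z$. Different diagonals are disjoint, however. Choosing $u$ uniformly among $W$ values gives expected error at most $I(Y;Z)/W$, and adds fewer than $W$ steps.

### 3.3 The general case

For a partition $\mathcal B$ of $[d]$ into blocks, define

$$\Lambda(\mathcal B)=\sum_{B\in\mathcal B}J(B),\qquad D(\sigma,\mathcal B)=\sum_t\sum_{B\in\mathcal B}I(X_{S_t\cap B};X_{S_t\setminus B}\mid X_{S_{<t}}).$$

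The second quantity measures dependence between different blocks within a step.

**Proposition 1.** Suppose that the blocks are scheduled independently of each other and of $X$. Each block has a possibly random ordering, and its $k$th variable is assigned to step $t_k$, with $t_1\le t_2\le\cdots$. If

$$\mathbb P(t_k=t\mid\text{ordering})\le\alpha$$

for every block and all $k,t$, then $\mathbb E\,D(\sigma,\mathcal B)\le\alpha\Lambda(\mathcal B)$.

**Definition 2 (Staggered schedule).** Fix an ordering of each block, and draw independent delays $U_B$ uniformly from $\{0,\dots,W-1\}$. Assign the $k$th variable of $B$ to step $U_B+k$.

If all blocks have size at most $h$, this schedule has $h+W-1$ steps. Each step contains at most one variable per block. The chain rule applied to (1) therefore gives $L\le D$, and so

$$\mathbb E\,L(\sigma)\le\Lambda(\mathcal B)/W.\tag{3}$$

For $f\in\mathcal C_K$, cutting $[d]$ into consecutive blocks of length $h$, with the last possibly shorter, gives

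$$\Lambda(\mathcal B)\le2dK(h)/h.\tag{4}$$

**Theorem 1.** For every profile $K$ and every $1\le T\le d/2$,

$$\frac{dK(T)}{8T^2}\ \le\ \inf_\sigma\sup_{f\in\mathcal C_K}\mathbb E\,L(\sigma)\ \le\ \frac{8dK(T)}{T^2}.$$

The infimum is over random non-adaptive schedules with $T$ steps. A staggered schedule attains the upper bound.

For constant $K\equiv\kappa$, error $\varepsilon$ thus needs only $O(1+\sqrt{\kappa d/\varepsilon})$ steps. Each step takes one evaluation of a network that returns all single-variable conditionals exactly.

### 3.4 Exact sampling

The next proposition converts KL error into extra rounds. The draft density $g$ is assumed to be known, so sampling from its successive conditionals requires no queries.

**Proposition 2.** Let $p$ be a density of $n$ variables accessible by queries, let $g$ be a draft density, and let $R\ge8$ be an integer. One can sample exactly from $p$ with at most $Rn$ queries per round. The expected number of rounds is at most

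$$\min\Big\{2n,\ 2+\frac{4\,\mathrm{KL}(p\|g)}{\log R}\Big\}.$$

> **Algorithm 1: Exact staggered sampling**
>
> 1. Draw a staggered schedule $(S_t)$.
> 2. For $t=1,\dots,h+W-1$:
>    - Query $f(x_i\mid x_{S_{<t}})$ for every $i\in S_t$, and let $g$ be their product.
>    - Use Proposition 2 with draft $g$ to draw $x_{S_t}\sim f(\cdot\mid x_{S_{<t}})$.
> 3. Return $x$.

**Theorem 2.** Algorithm 1 returns an exact sample for every $f$, using at most $R|\mathcal B|$ queries per round. Suppose that the blocks have size at most $h$ and that $\Lambda(\mathcal B)\le\Lambda$ for a known $\Lambda>0$. With $W=\lceil\sqrt{\Lambda/\log R}\rceil$, the expected number of rounds is at most

$$3h+7\sqrt{\Lambda/\log R}.$$

Taking $R=8$ has three immediate consequences.

- If $f\in\mathcal C_K$, $h\le d$ and $h^3\ge dK(h)$, then $O(h)$ rounds and $O(d)$ total queries suffice in expectation.
- On a square lattice where tiles of $h$ sites have information $O(\sqrt h)$, the number of rounds is $O(d^{2/5})$.
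- For any distribution over an alphabet of size $s$, singleton blocks give $O(\sqrt{d\log s})$ rounds. This removes the factor $\log^3d$ from the round bound of [3].

### 3.5 Optimality of staggered sampling

Our main result shows that no use of the oracle improves on Algorithm 1 by more than a constant factor in the worst case.

**Theorem 3.** Let $K$ be a profile and $Q\ge8d^2$ an integer. Let $h_*$ be the least $h\in[d]$ satisfying

$$h^3\log Q\ge dK(h),$$

and put $h_*=d$ if there is none. Consider algorithms that know $K$ and make at most $Q$ queries per round.

1. There is an algorithm that samples every $f\in\mathcal C_K$ exactly in at most $17h_*$ expected rounds.
2. Any algorithm with total variation error at most $1/4$ on every $f\in\mathcal C_K$ needs at least $h_*/18$ expected rounds on some $f\in\mathcal C_K$.

For $K(\ell)=\kappa\ell^\beta$, this is the rate stated in the abstract.

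### 3.6 Unknown variable coupling

The blocks above are given. When there is no natural order, [1] builds its hierarchy by greedily pairing correlated variables. Pairwise correlations can miss the structure entirely, as they do for parities. A speedup is nevertheless possible without recovering the hierarchy.

**Theorem 4.** Let the variables take values in an alphabet of size $s$. Suppose that they are the leaves of a binary tree, and that the mutual information across each edge is at most $\kappa$, where $\kappa\ge1$. For every integer $r\ge2$, there is an exact sampler that knows $\kappa$ but not the tree, makes $(ds)^{O(r)}$ queries per round, and takes

$$O\big(d^{2/r}(\kappa d)^{2/5}\big)$$

expected rounds.

This sampler assigns variables to steps independently. Fluctuations of order statistics then stagger every hidden block, although less effectively than explicit delays. Within a step, each hidden block contributes only a few variables, and a small Bayesian network captures their dependence.

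Say that a distribution has *tree width-$m$ rank* if, for some binary tree on its variables, the probability matrix across every edge has rank at most $m$. This covers hierarchical tensors of width $m$ with entries of either sign. It also covers squared tensors of width at most $\sqrt m$.

**Corollary 1.** Theorem 4 applies to every such distribution with $\kappa=\max\{1,\log m\}$. If $m$ and $s$ are polynomial in $d$, then for each fixed $\delta>0$, $O(d^{2/5+\delta})$ expected rounds of polynomially many queries suffice.

## 4 Discussion

Marginalization and an information bottleneck together give fast exact sampling, without latent variables. Theorem 3 measures how much these two properties can guarantee. In particular, they do not by themselves imply the logarithmic depth of the MDMA.

The optimality statements concern the whole class $\mathcal C_K$. The hard densities use fine partitions of the real line, and those for Theorem 3 concentrate their dependence on rare events. We do not claim optimality for fixed alphabets or for models of bounded rank. We also do not know whether the exponent $2/5$ in Theorem 4 is optimal. All results assume exact marginals and count oracle rounds. In particular, we have not parallelized the computation between rounds in Theorem 4.

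# Supplementary Material

## A Proofs

The lower bounds are constructed over finite alphabets. To obtain densities, identify the symbols with equal subintervals of $[0,1]$ and draw each coordinate independently and uniformly within its subinterval. This preserves all conditional mutual informations between disjoint sets of variables. Queries to the resulting piecewise constant density are equivalent to queries to the discrete law.

### A.1 Proof of Proposition 1

Fix a block $B$. Condition on its ordering and on the schedules of all other blocks. Let $Y_k$ be its $k$th variable, and let $Z_t$ collect the variables outside $B$ assigned to step $t$.

Define $c(k,t)$ as in (2). This array is nonnegative, sums to $J(B)$, and does not depend on the steps $t_k$.

If the variables of $B$ in step $t$ are $Y_a,\dots,Y_b$, the past at that step is $(Y_{<a},Z_{<t})$. The corresponding term of $D$ is

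$$I(Y_a,\dots,Y_b;Z_t\mid Y_{<a},Z_{<t})=\sum_{k=a}^bc(k,t).$$

Thus $B$ contributes $\sum_kc(k,t_k)$. Its expectation is at most $\alpha\sum_{k,t}c(k,t)=\alpha J(B)$. Summing over blocks proves the claim. ∎

### A.2 Proof of Theorem 1

For the upper bound, take $h=W=\lceil T/2\rceil$, so that $h+W-1\le T$. By (3) and (4), the expected error is at most $2dK(h)/h^2\le8dK(T)/T^2$.

For the lower bound, form $\lfloor d/(2T)\rfloor$ consecutive blocks of size $2T$, and make the remaining variables independent. Put $\eta=K(T)/(2T^2)$.

For every pair $\{i,j\}$ inside a block, independently draw a finite-valued pair $(\xi_{ij},\xi_{ji})$ with mutual information $\eta$. Such a pair exists by interpolating between independent and identical uniform symbols on a large alphabet. Let $X_i=(\xi_{ij})_j$.

Then $J(A)$ is $\eta$ times the number of these pairs separated by $A$. An interval of length $\ell$ separates at most $2T\ell$ pairs. It also splits at most two blocks, and so separates at most $2T^2$ pairs. Hence

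$$J(A)\le K(T)\min\{\ell,T\}/T\le K(\ell),$$

by the two monotonicity properties of a profile. The law therefore belongs to $\mathcal C_K$.

By independence of the pairs, $L(\sigma)$ is $\eta$ times the number of pairs whose ends are assigned to the same step. Placing $2T$ variables in $T$ steps creates at least $T$ such pairs. Every schedule therefore satisfies

$$L(\sigma)\ge\eta T\lfloor d/(2T)\rfloor\ge dK(T)/(8T^2).\qquad∎$$

### A.3 Proof of Proposition 2

Write $p_k$ and $g_k$ for the conditional densities of the $k$th variable given its predecessors. Set

$$\rho_0=1,\qquad\rho_k=\prod_{j\le k}\frac{p_j(y_j\mid y_{<j})}{g_j(y_j\mid y_{<j})}.$$

Let $\tau$ be the first $k$ with $\rho_k>R$, an event we call an *overshoot*. Put $\tau=n$ if there is none. A *segment* is the sequence $Y_{\le\tau}$ with $Y\sim p$.

We generate a segment, condition both densities on it, reset the ratio to one, and repeat. Since $\tau$ is a stopping time, the concatenation has law $p$.

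#### A.3.1 Generating a segment

Draw $y\sim g$ and query $p_{k+1}(\cdot\mid y_{\le k})$ for all $0\le k<n$ in one round. Call $y_{\le k}$ *live* if $0<\rho_j\le R$ for all $j\le k$. For a live prefix, define $w_k=\rho_k/R$ and, when $k<n$,

$$E_k=\{v:\rho_kp_{k+1}(v\mid y_{\le k})>R\,g_{k+1}(v\mid y_{\le k})\},\qquad e_k=w_k\,p_{k+1}(E_k\mid y_{\le k}).$$

For other prefixes put $w_k=e_k=0$, ignoring the query answers. Then $0\le w_k\le1$, and

$$\mathbb E_g[w_{k+1}\mid y_{\le k}]=w_k-e_k.\tag{5}$$

Given $y$, toss independent coins indexed by $0,\dots,n$. Coin $n$ succeeds with probability $w_n$. Coin $k<n$ succeeds with probability $e_k/(1-w_k+e_k)$, where $0/0=0$. Select the largest successful index.

- If it is $n$, output $y$.
- If it is $k<n$, output $(y_{\le k},v)$, with $v$ drawn from $p_{k+1}(\cdot\mid y_{\le k})$ conditioned on $E_k$.
- If no coin succeeds, the attempt fails.

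We claim that, given $y_{\le k}$, all coins of index at least $k$ fail with probability $1-w_k$. This holds for $k=n$. If it holds for $k+1$, then (5) shows that all coins above $k$ fail with probability $1-w_k+e_k$. Index $k$ is then selected with probability $e_k$, and the claim for $k$ follows.

For a live prefix, the output $(y_{\le k},v)$ with $v\in E_k$ consequently has density

$$g(y_{\le k})\,w_k\,p_{k+1}(v\mid y_{\le k})=p(y_{\le k},v)/R.$$

A complete live output has density $g(y)w_n=p(y)/R$. These cases exhaust the segments, up to a $p$-null set. An attempt thus succeeds with probability $1/R$, and a successful output has exactly the law of a segment.

Run $R$ independent attempts per round and use the successful one of smallest index. A round succeeds with probability at least $1-1/e$, so a segment costs at most two rounds in expectation.

#### A.3.2 Counting segments

Let $a$ be the probability of an overshoot under $p$. Its probability under $g$ is at most $a/R$. By data processing, the KL divergence between the two stopped laws is at least

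$$a\log R+(1-a)\log(1-a)\ge a(\log R-1)\ge\tfrac12a\log R.$$

The same bound holds conditionally for each later segment. By the chain rule, the expected divergences of all segments sum to $\mathrm{KL}(p\|g)$. The expected number of overshoots is therefore at most $2\,\mathrm{KL}(p\|g)/\log R$.

Every segment except possibly the last ends in an overshoot, and there are at most $n$ segments. Multiplying by two rounds per segment completes the proof. ∎

### A.4 Proof of Theorem 2

For a fixed schedule, every step samples the correct conditional law. The output is therefore exact. A step contains at most $|\mathcal B|$ variables, which gives the query bound.

Each step uses one round to obtain its draft and then applies Proposition 2. The past has its true distribution, so the expected draft divergences sum to $L(\sigma)$. By (3), the expected number of rounds is at most

$$3(h+W-1)+\frac{4\Lambda}{W\log R}\le3h+7\sqrt{\Lambda/\log R}.\qquad∎$$

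### A.5 Proof of Theorem 3

#### A.5.1 The upper bound

If $h_*=d$, sample sequentially. Otherwise take consecutive blocks of length $h_*$ and $R=\lfloor Q/d\rfloor$. Then $R\ge\max\{8,\sqrt Q\}$. With $\Lambda=2dK(h_*)/h_*$, we have $\Lambda/\log R\le4h_*^2$. Equation (4) and Theorem 2 give at most $17h_*$ rounds.

#### A.5.2 The hard densities

The class $\mathcal C_K$ contains infinitely many product densities with disjoint supports. An algorithm with error at most $1/4$ on all of them can halt without a query with probability at most $1/4$. It thus uses at least $3/4$ rounds in expectation, which settles the case $h_*\le11$.

Assume $h_*\ge12$, and put

$$h=h_*-1,\qquad n=\lfloor h/3\rfloor,\qquad N=\lfloor d/n\rfloor,\qquad\gamma=1/N.$$

By the definition of $h_*$,

$$h^3\log Q<dK(h).\tag{6}$$

Choose a prime $q\in[Q^2,2Q^2]$. Each variable takes values in $\mathbb F_q^n$, and we call its coordinates *layers*. Form $N$ consecutive blocks of $n$ variables. The remaining variables are independent and uniform.

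In a block, write $x^t\in\mathbb F_q^n$ for layer $t$ of its $n$ variables. Let $V_t\subseteq\mathbb F_q^n$ consist of the evaluations at $1,\dots,n$ of polynomials of degree less than $t$. Given shifts $z^1,\dots,z^n\in\mathbb F_q^n$, define the code

$$C_z=\{x:x^t-z^t\in V_t\text{ for all }t\in[n]\}.$$

The block is uniform on $C_z$ with probability $\gamma$, and uniform on all assignments otherwise. Blocks are independent, and each has its own shifts. Call the resulting density $f_z$.

We check that $f_z\in\mathcal C_K$. For a set $A$ inside one block, $H(X_A)\le|A|n\log q$. Conditioning also on the choice of mixture component gives

$$H(X_A\mid X_{A^c})\ge(1-\gamma)|A|n\log q.$$

Hence $J(A)\le\gamma|A|n\log q$. Since $\gamma\le2n/d$ and $\log q\le3\log Q$, inequality (6) implies

$$\gamma n\log q\le6n^2\log Q/d\le h^2\log Q/d<K(h)/h.$$

An interval of length $\ell$ splits at most two blocks, and at most $\min\{\ell,2n\}\le\min\{\ell,h\}$ of its variables lie in split blocks. Its information is therefore at most $K(h)\min\{\ell,h\}/h\le K(\ell)$, as required.

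Under $f_z$, some block lies in its code with probability at least $1-(1-1/N)^N\ge1-1/e$. The output of an accurate algorithm must therefore satisfy

$$\mathbb P(\text{some block lies in its code})\ge1-1/e-1/4>0.38.\tag{7}$$

#### A.5.3 One layer per round

Choose all shifts independently and uniformly. Relative to uniform measure, the marginal of a block on a set $A$ of its positions has density

$$1-\gamma+\gamma\prod_{t<|A|}q^{|A|-t}\,\mathbf 1\{x_A^t-z_A^t\in V_t|_A\}.\tag{8}$$

Layers $t\ge|A|$ do not appear, by polynomial interpolation. The answer to a query is a product of such factors.

Compare the real execution with a simulated execution that uses the same internal randomness. In round $u\le n-2$, the simulation answers a query $(S,x_S,j)$ by treating each block as follows.

- If $S$ contains at most $u$ of its variables, use the true factor (8). Even with $j$ included, this factor depends only on layers $1,\dots,u$ of the shifts.
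- If $S$ contains more than $u$ of its variables, use the factor $1-\gamma$.

By induction, the simulated queries of round $u$ depend only on internal randomness and on shifts in layers below $u$. They are thus independent of all shifts in layer $u$.

In the second case, let $A$ be the part of $S$ in the block. The vector $x_A^u-z_A^u$ is uniform, so it belongs to $V_u|_A$ with probability $q^{u-|A|}\le1/q$. If it does not, the true factor equals $1-\gamma$ for every value of $x_j$. The two executions therefore agree through round $n-2$, except with probability at most $(n-2)QN/q$.

Any output produced by the simulation within $n-2$ rounds is independent of the shifts in layer $n-1$. Since $V_{n-1}$ has codimension one, the probability that such an output has a block in its code is at most $N/q$.

Altogether, the probability that the real algorithm halts within $n-2$ rounds and outputs a block in its code is at most

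$$\frac{(n-2)QN+N}{q}\le\frac{dQ}{q}\le\frac1{8d}<0.02.$$

Together with (7), this shows that it uses at least $n-1$ rounds with probability greater than $1/3$. Finally,

$$n-1\ge(h_*-6)/3\ge h_*/6.$$

The expected number of rounds, averaged over the shifts, is at least $h_*/18$. The same bound therefore holds for some fixed $f_z$. ∎

### A.6 Proof of Theorem 4

Put $h=\lceil(\kappa d)^{2/5}\rceil$. If $h\ge d$, sample sequentially. Otherwise let $W=\lceil2hd^{2/r}\rceil$.

#### A.6.1 A partition used only in the analysis

Root the tree. While more than $h$ leaves remain, take a lowest node with more than $h/2$ remaining leaves below it, and cut its parent edge. The removed part has at most $h$ leaves. There are at most $2d/h$ cuts, and the resulting components define a partition $\mathcal B$ into blocks of size at most $h$.

The complement of a block is the disjoint union of the far sides of its boundary edges. Each cut edge borders two components. Subadditivity of $J$ gives

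$$\Lambda(\mathcal B)\le4\kappa d/h.\tag{9}$$

#### A.6.2 The schedule

Draw independent uniform $u_i\in[0,1]$, and assign variable $i$ to step $t\in[W]$ when

$$\sin^2\frac{\pi(t-1)}{2W}<u_i\le\sin^2\frac{\pi t}{2W}.$$

Order a block of size $b\le h$ by its values $u_i$. The order statistics are independent of this ordering, and the $k$th has density

$$\psi_k(u)=b\,\mathbb P(\mathrm{Bin}(b-1,u)=k-1).$$

Every atom of a binomial law with variance $v>0$ is at most $v^{-1/2}$. This follows by Fourier inversion, since its characteristic function has modulus at most $e^{-2v\theta^2/\pi^2}$ on $[-\pi,\pi]$. Hence

$$\sqrt{u(1-u)}\,\psi_k(u)\le\sqrt{2b},$$

and this bound also holds for $b=1$.

Under $u=\sin^2\theta$, we have $du=2\sqrt{u(1-u)}\,d\theta$, and each step has angular length $\pi/(2W)$. The probability that the $k$th variable falls in a given step is thus at most $\pi\sqrt{2b}/W\le5\sqrt h/W$. Proposition 1 and (9) yield

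$$\mathbb E\,D(\sigma,\mathcal B)\le\frac{20\kappa d}{W\sqrt h}\le10h,\tag{10}$$

where we used $W\ge2h$ and $\kappa d\le h^{5/2}$.

Call the schedule *good* if no step contains more than $r$ variables of one block. A variable falls in any given step with probability at most $2/W$. A union bound over a variable and $r$ others in its block gives

$$\mathbb P(\text{not good})\le d(2h/W)^r\le1/d.\tag{11}$$

#### A.6.3 The draft

At step $t$, let $p$ be the law of $X_{S_t}$ given the values already drawn. Entropies and mutual informations in this subsection refer to $p$. One round of $(ds)^{O(r)}$ queries determines all its marginals on at most $r$ variables.

For each $i\in S_t$, choose a set $P_i\subseteq S_t\cap[i-1]$ of size at most $r-1$ minimizing $H(X_i\mid X_{P_i})$. Use the draft

$$g(x_{S_t})=\prod_{i\in S_t}p(x_i\mid x_{P_i}),$$

with conditionals on null events defined arbitrarily. Apply Proposition 2 with $R=8$. The resulting algorithm is exact and does not use the tree.

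On a good schedule, the earlier variables of $i$'s own block within $S_t$ are an admissible choice of $P_i$. Therefore

$$\begin{aligned}\mathrm{KL}(p\|g)&=\sum_{i\in S_t}H(X_i\mid X_{P_i})-H(X_{S_t})\\&\le\sum_{B\in\mathcal B}H(X_{S_t\cap B})-H(X_{S_t})\\&\le\sum_{B\in\mathcal B}I(X_{S_t\cap B};X_{S_t\setminus B}).\end{aligned}$$

Average over the past and sum over steps. Since $4/\log8<2$, a good schedule takes at most $3W+2D(\sigma,\mathcal B)$ expected rounds. Every schedule takes at most $W+2d$ expected rounds, by the other bound in Proposition 2.

Using (10) and (11), the overall expectation is at most

$$3W+20h+2=O\big(d^{2/r}(\kappa d)^{2/5}\big).\qquad∎$$

### A.7 Proof of Corollary 1

We use the standard maximal-volume basis argument [15]. Let $(Y,Z)$ have a probability matrix of rank $k\le m$. Among the conditional laws $p(\cdot\mid y)$, choose $k$ that span the largest $k$-dimensional volume, and let $\nu$ be their average.

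By Cramer's rule, every conditional law is a linear combination of the chosen ones with coefficients in $[-1,1]$. Since the chosen laws are nonnegative, $p(z\mid y)\le k\nu(z)$. Thus

$$I(Y;Z)\le\mathbb E\,\mathrm{KL}(p(\cdot\mid Y)\|\nu)\le\log m.$$

This verifies the assumption of Theorem 4 on every edge. For the last assertion, choose a fixed $r\ge2$ with $2/r<\delta$. ∎
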